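# Monad Laws for Fully Named Syntax, and What They Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capture-avoiding substitution on raw terms with named binders is usually taken to satisfy the monad laws only up to α-equivalence. We show that, over a countably infinite set of names, a structurally recursive substitution can satisfy them as literal equalities. Raw named terms are then the value of a decorated traversable monad at the set of names.

Any such substitution must sometimes rename a binder that would capture nothing. A set of names can be exempted from this exactly when its complement is infinite. We also count the choices of bound name that are changed needlessly when one of the $n$ free variables of an abstraction is renamed. The optimal worst case is $1$ for ordinary syntax and $n$ in the presence of an associative and commutative operator.

Finally, β-reduction on raw λI-terms can be made confluent without α-conversion, and the optimum among structural lawful substitutions that achieve this is again $n$. On the open terms of the full λ-calculus, no choice of bound names inside contracted redexes gives confluence.

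## 1 Introduction

Textbooks and compiler frontends represent a binder by a name. They must therefore rename binders during substitution, and the expected equations between substitutions then fail, because the two sides choose different names. A formalization must either pass to α-equivalence classes, translate to another representation, or carry α-equivalence through its proofs.

Dunn, Tannen and Zdancewic [6] introduced *decorated traversable monads* (DTMs) as an equational theory of raw syntax, in which every law is a literal equality of trees. Their paper sets fully named syntax aside because of binder renaming. The closest result we know for that representation is due to Stoughton [17]. His substitution satisfies the composition law literally, but the identity law only up to α-equivalence. This gap still complicates mechanized metatheory [18].

We ask whether the gap is necessary. Can bound names be chosen so that capture-avoiding substitution is the bind of a monad? If so, how much renaming does this take?

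**Contributions.** We prove three results.

- Raw named terms admit a structural, capture-avoiding substitution that satisfies the monad laws literally. Up to an explicit bijection, it is the bind of a DTM (Theorem 3.5).
- Lawful substitution forces needless renaming. It can be confined to any infinite set of names, but to no finite set. When one of $n$ free variables is renamed, the optimal worst-case number of affected choices for a given binder is $1$ (Theorem 4.4). With an associative and commutative operator it is $n$ (Theorem 4.7). This measures one benefit of the order on occurrences that DTMs impose, which [6] suggests relaxing.
- Structural lawful substitution can make β-reduction on raw λI-terms confluent, and this requirement also raises the optimum from $1$ to $n$ (Theorem 5.1). For open terms of the full calculus, confluence is impossible if a step leaves the context of its redex unchanged (Theorem 5.2).

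The proofs have not been mechanized.

**Layout.** Section 2 states the laws. Section 3 constructs lawful substitutions, and Section 4 bounds the renaming they perform. Section 5 treats reduction. Section 6 discusses related work and Section 7 concludes. The appendix proves a Ramsey-type lemma.

Throughout, $\mathbb A$ is a countably infinite set of names, ordered like $\mathbb N$. We treat a list as a set where convenient.

## 2 Fully Named Syntax

Fix a set of operators $o$ of finite arity, including a binary application. The set $\Lambda$ of *raw terms* is given by

$$t ::= x \mid o(t_1,\dots,t_k) \mid \lambda x.t \qquad (x\in\mathbb A).$$

Equality means equality of trees, so $\lambda x.x\neq\lambda y.y$ when $x\ne y$. Other binders are written as usual, for example $\Pi(A,\lambda x.B)$. The terms of a single-sorted binding signature thus form a subset closed under substitution, and the substitutions we construct restrict to it.

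We write $\mathrm{fv}(t)$ for the *list* of free variables of $t$, without repetitions, in order of first free occurrence. An *assignment* is a function $\sigma:\mathbb A\to\Lambda$. The identity assignment is $\iota$, and $(\sigma,x\mapsto u)$ is $\sigma$ updated at $x$. We omit $\iota$ from its updates, as in $x\mapsto u$ or $\bar x\mapsto\bar y$.

**Definition 2.1.** A *substitution* is an operation $(t,\sigma)\mapsto t[\sigma]$ on raw terms that agrees, up to α-equivalence, with simultaneous capture-avoiding substitution. It is *lawful* if

$$x[\sigma]=\sigma(x), \tag{2.1}$$

$$t[\iota]=t, \tag{2.2}$$

$$t[\sigma][\tau]=t[\sigma;\tau],\quad\text{where }(\sigma;\tau)(x)=\sigma(x)[\tau], \tag{2.3}$$

$$t[\sigma]=t[\tau]\quad\text{whenever }\sigma\text{ and }\tau\text{ agree on }\mathrm{fv}(t). \tag{2.4}$$

It is *structural* if it satisfies (2.1), commutes with operators, and for all $x,t,\sigma$ there is a name $y$ with

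$$(\lambda x.t)[\sigma]=\lambda y.\,t[\sigma,x\mapsto y]. \tag{2.5}$$

Equations (2.1)–(2.3) are the Kleisli laws. Equation (2.4) is the simultaneous form of the fresh-substitution lemma [6, Lemma 2.5]. Together with (2.2), it implies that $t[\sigma]=t$ whenever $\sigma$ fixes the free variables of $t$. In particular, closed terms are left unchanged.

Stoughton's substitution is structural, with $y$ the least name not free in the result. It forgets $x$, so it cannot satisfy (2.2). The following lemma illustrates what having all the laws provides.

**Lemma 2.2.** *A lawful substitution satisfies the following equations.*

1. *If $x\neq y$ and $x\notin\mathrm{fv}(v)$, then $t[x\mapsto u][y\mapsto v]=t[y\mapsto v][x\mapsto u[y\mapsto v]]$.*
2. *If $y\notin\mathrm{fv}((\lambda x.t)[\sigma])$, then $t[\sigma,x\mapsto y][y\mapsto u[\sigma]]=t[x\mapsto u][\sigma]$.*

*Proof.* Use (2.3) to combine the two assignments on each side. In (1), both composites equal $(x\mapsto u[y\mapsto v],\,y\mapsto v)$. In (2), both agree with $(\sigma,x\mapsto u[\sigma])$ on $\mathrm{fv}(t)$. ∎

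## 3 Named Terms as a Decorated Traversable Monad

We split a raw term into its binding structure and a *hint* at each binder. Substitution acts on the binding structure and preserves the hints.

### 3.1 Hints

We recall the Kleisli presentation of DTMs [6, Definition 4.1]. Applicative functors have operations $\mathrm{pure}$ and $\circledast$.

**Definition 3.1.** A *DTM* over a monoid $W$ assigns a set $TA$ to each set $A$. It has maps $\mathrm{ret}:A\to TA$ and, for each applicative functor $F$, maps

$$\mathrm{binddt}_F:(W\times A\to F(TB))\to TA\to F(TB).$$

Writing $(g\odot w)(w',b)=g(ww',b)$, and letting $\phi:F\Rightarrow G$ range over applicative morphisms, the laws are

$$\begin{aligned}
\mathrm{binddt}_{\mathrm{Id}}\,((w,a)\mapsto\mathrm{ret}\,a)&=\mathrm{id},\\
\mathrm{binddt}_F\,f\,(\mathrm{ret}\,a)&=f(1,a),\\
F(\mathrm{binddt}_G\,g)\circ\mathrm{binddt}_F\,f&=\mathrm{binddt}_{FG}\big((w,a)\mapsto F(\mathrm{binddt}_G(g\odot w))(f(w,a))\big),\\
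\phi\circ\mathrm{binddt}_F\,f&=\mathrm{binddt}_G(\phi\circ f).
\end{aligned}$$

Taking $F=\mathrm{Id}$ and $f$ independent of $w$ gives the monadic $\mathrm{bind}$.

Let $HV$ be the set of locally closed, locally nameless terms with free variables in $V$ in which every abstraction carries a hint $h\in\mathbb A$. Thus bound occurrences are de Bruijn indices, each index points to an abstraction, and hints play no part in binding. In the notation of [6], this is the locally closed part of $\mathtt{term}_{\mathbb A}(V+\mathbb N)$.

**Lemma 3.2.** *$H$ is a DTM over the monoid of lists of hints.*

*Proof.* Each element of $HV$ is uniquely $s(v_1,\dots,v_k)$, where $s$ is a tree with a hole at each free occurrence and the holes are numbered from left to right. Let $w_i$ list the hints above the $i$th hole. Filling the holes with locally closed terms gives a locally closed term. So we may regard $s$ as a curried map $(HB)^k\to HB$ and define

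$$\mathrm{binddt}_F\,f\,(s(v_1,\dots,v_k))=\mathrm{pure}\,s\circledast f(w_1,v_1)\circledast\dots\circledast f(w_k,v_k).$$

This is the operation of [6, Example 4.3], with indices treated as constants. The map $\mathrm{ret}$ forms a single leaf. The first, second and fourth laws are immediate.

The free occurrences of $s(u_1,\dots,u_k)$ are those of $u_1,\dots,u_k$ in order, with $w_i$ prefixed to the contexts in $u_i$. The applicative laws therefore give

$$\mathrm{binddt}_G\,g\,(s(u_1,\dots,u_k))=\mathrm{pure}\,s\circledast\mathrm{binddt}_G(g\odot w_1)\,u_1\circledast\dots\circledast\mathrm{binddt}_G(g\odot w_k)\,u_k.$$

Lift both sides through $F$, as functions of $u_1,\dots,u_k$, and apply them to the $f(w_i,v_i)$. The result is the third law. ∎

For $s\in H\mathbb A$, write $\lambda^h x.s$ for the abstraction with hint $h$ obtained by closing $s$ over $x$. The name $x$ does not survive as a variable of this term. We use three standard properties of closing [2], none of which involves the hint.

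- **(C1)** $\mathrm{fv}(\lambda^hx.s)$ is $\mathrm{fv}(s)$ with $x$ deleted.
- **(C2)** If $a$ is an abstraction with hint $h$ and $x\notin\mathrm{fv}(a)$, then $a=\lambda^hx.s$ for a unique $s$, which has fewer nodes than $a$.
- **(C3)** If $y$ is not free in $\mathrm{bind}\,f\,(\lambda^hx.s)$, then this term equals $\lambda^hy.\,\mathrm{bind}\,(f,x\mapsto y)\,s$.

### 3.2 Naming Schemes

Implementations commonly print a nameless term by turning each hint into a nearby available name. We require this step to be a bijection.

**Definition 3.3.** A *naming scheme* gives a bijection $\nu_\Gamma:\mathbb A\to\mathbb A\setminus\Gamma$ for each finite list $\Gamma$ of distinct names. It is *order-blind* if $\nu_\Gamma$ depends only on the set of entries of $\Gamma$.

For $\Gamma=(x_1,\dots,x_n)$, let $\sigma\Gamma$ be the concatenation of the lists $\mathrm{fv}(\sigma(x_i))$, keeping only first occurrences. The *substitution of $\nu$* is defined by structural recursion, choosing in (2.5)

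$$y=\nu_{\sigma\Gamma}\big(\nu_\Gamma^{-1}(x)\big),\qquad\Gamma=\mathrm{fv}(\lambda x.t). \tag{3.1}$$

Since $y\notin\sigma\Gamma$, this operation avoids capture.

**Example 3.4.** Suppose names come in families $x,x',x'',\dots$. Let $\nu_\Gamma$ send the $k$th member of a family to the $k$th member of that family outside $\Gamma$. This scheme is order-blind, and it gives

$$(\lambda y.\,x\,y)[x\mapsto y]=\lambda y'.\,y\,y',\qquad(\lambda y'.\,y\,y')[y\mapsto x]=\lambda y.\,x\,y.$$

A prime is added to avoid a clash and is removed when the clash disappears.

**Theorem 3.5.** *The substitution of any naming scheme is lawful. Moreover, there is a bijection $e:\Lambda\to H\mathbb A$ that preserves $\mathrm{fv}$ and satisfies*

$$e(x)=\mathrm{ret}\,x,\qquad e(t[\sigma])=\mathrm{bind}\,(e\circ\sigma)\,(e(t)). \tag{3.2}$$

*Proof.* Let $e$ preserve variables and operators, and put

$$e(\lambda x.t)=\lambda^hx.\,e(t),\qquad h=\nu_{\mathrm{fv}(\lambda x.t)}^{-1}(x).$$

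By (C1), $e$ preserves $\mathrm{fv}$.

Define $d:H\mathbb A\to\Lambda$ by recursion on size, again preserving variables and operators. Given an abstraction $a$ with hint $h$, let $x=\nu_{\mathrm{fv}(a)}(h)$. Write $a=\lambda^hx.s$ by (C2), and put $d(a)=\lambda x.\,d(s)$.

On $e(\lambda x.t)$, this procedure recovers the name $x$ and the body $e(t)$. Hence $d\circ e=\mathrm{id}$ by induction. Conversely, suppose $e(d(s))=s$. Then $\mathrm{fv}(\lambda x.d(s))=\mathrm{fv}(a)$, so $e$ recovers the hint $h$ and $e(d(a))=a$. Thus $d=e^{-1}$.

We prove the second equation of (3.2) by induction on $t$, for all $\sigma$. Only the case $\lambda x.t$ needs an argument. Let $\Gamma=\mathrm{fv}(\lambda x.t)$, $h=\nu_\Gamma^{-1}(x)$ and $y=\nu_{\sigma\Gamma}(h)$. The term $a=\mathrm{bind}\,(e\circ\sigma)\,(\lambda^hx.e(t))$ has free variable list $\sigma\Gamma$, which omits $y$. By (C3) and the induction hypothesis,

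$$a=\lambda^hy.\,\mathrm{bind}\,(e\circ\sigma,x\mapsto y)\,(e(t))=\lambda^hy.\,e(t[\sigma,x\mapsto y]).$$

Since $y=\nu_{\mathrm{fv}(a)}(h)$, we obtain $d(a)=\lambda y.\,t[\sigma,x\mapsto y]=(\lambda x.t)[\sigma]$, as required.

Finally, $\mathrm{bind}$ satisfies the monad laws and consults its function argument only at free variables. Transporting these facts along $e$ gives (2.1)–(2.4). ∎

Transporting $\mathrm{binddt}$ along $e$ likewise gives a capture-avoiding combinator on raw named terms that satisfies the four DTM laws at $A=B=\mathbb A$. Its contexts list the hints of the enclosing binders.

## 4 Needless Renaming

The second equation of Example 3.4 renames $y'$ although keeping it would capture nothing. We now determine how far this behaviour can be avoided.

**Definition 4.1.** Fix a substitution. An assignment $\sigma$ *needlessly renames* $\lambda z.t$ if $z$ is not free in $(\lambda z.t)[\sigma]$, yet the outer binder of this term is not $z$. A name $z$ is *protected* if this never happens.

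Consider an α-class of abstractions with $n\geq1$ free variables, a name $x$ free in it, and a name $y$ not free in it. Count the names $z$ such that $x\mapsto y$ needlessly renames some member $\lambda z.t$ of the class. The *cost* $c(n)$ is the supremum of these counts.

Cost thus concerns a single binder and the renaming of a single free variable. Our lower bounds use only the following structure, in which a *tuple* is a list of $n$ distinct names.

**Definition 4.2.** A *transport* of rank $n\ge 1$ is a family of maps $\theta_{\bar x,\bar y}:\mathbb A\setminus\bar x\to\mathbb A\setminus\bar y$, indexed by pairs of tuples, such that

$$\theta_{\bar x,\bar x}=\mathrm{id},\qquad\theta_{\bar y,\bar w}\circ\theta_{\bar x,\bar y}=\theta_{\bar x,\bar w}.$$

A *step* is a pair of tuples that differ in exactly one position. The step $(\bar x,\bar y)$ *disturbs* $z$ if $z\notin\bar x\cup\bar y$ and $\theta_{\bar x,\bar y}(z)\neq z$.

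Every $\theta_{\bar x,\bar y}$ is a bijection. Any two tuples in an infinite set of names are joined by steps within that set, passing through a tuple disjoint from both.

A lawful substitution yields a transport of every rank. Put $b(z;\bar x)=\lambda z.\,z\,x_1\cdots x_n$ for $z\notin\bar x$. As $z$ varies, these terms make up a whole α-class, so there is a unique $\theta$ with

$$b(z;\bar x)[\bar x\mapsto\bar y]=b(\theta_{\bar x,\bar y}(z);\bar y). \tag{4.1}$$

Laws (2.1)–(2.4) make $\theta$ a transport. Each step disturbs at most $c(n)$ names, and it disturbs no protected name.

### 4.1 Ordered Syntax

**Lemma 4.3.** *In a transport of rank $n$, at least $n$ names are each disturbed by some step.*

*Proof.* Let $P$ be the set of such names. We may assume that it is finite. Choose pairwise disjoint tuples $\bar x,\bar y,\bar w$ outside $P$.

Changing one entry at a time shows that $\theta_{\bar x,\bar y}$ fixes every name outside $P\cup\bar x\cup\bar y$. It is injective and its image avoids $\bar y$, so $\theta_{\bar x,\bar y}(y_i)\in P\cup\bar x$. For the same reasons, $\theta_{\bar w,\bar y}(y_i)\in P\cup\bar w$ and $\theta_{\bar x,\bar w}(y_i)=y_i$. Therefore

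$$\theta_{\bar x,\bar y}(y_i)=\theta_{\bar w,\bar y}(y_i)\in(P\cup\bar x)\cap(P\cup\bar w)=P.$$

These are $n$ distinct elements of $P$. ∎

**Theorem 4.4.**

1. *Every lawful substitution leaves infinitely many names unprotected and has $c(n)\geq1$ for all $n$.*
2. *If $U\subseteq\mathbb A$ has infinite complement, some structural lawful substitution protects every name in $U$ and has $c(n)=1$ for all $n$.*

*Proof.* Part (1) is Lemma 4.3 applied to (4.1) for every $n$.

For (2), enumerate $\mathbb A\setminus U$ as $r_1,r_2,\dots$. Given $\Gamma=(x_1,\dots,x_n)$, let $G_\Gamma$ be the directed graph on $\mathbb A$ with edges $r_i\to x_i$ for $i\leq n$. All in-degrees and out-degrees are at most one. The components are therefore finite cycles and finite paths, where an isolated vertex counts as a path. The paths start at the names outside $\Gamma$ and end at the names outside $\{r_1,\dots,r_n\}$.

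Let $s_n:\mathbb A\to\mathbb A\setminus\{r_1,\dots,r_n\}$ fix $U$ and send $r_j$ to $r_{j+n}$. Define

$$\nu_\Gamma(h)=\text{the start of the path of }G_\Gamma\text{ that ends at }s_n(h).$$

This is a naming scheme, so its substitution is lawful. A name $z\in U\setminus\Gamma$ is isolated in $G_\Gamma$, so $\nu_\Gamma(z)=z$. By (3.1), every name in $U$ is protected.

Now obtain $\Delta$ from $\Gamma$ by replacing $x_i$ with a new name $y$. Only the edge out of $r_i$ changes. Suppose that $z\notin\Gamma\cup\Delta$ and that the path from $z$ in $G_\Gamma$ does not use this edge. The same path is then a component of $G_\Delta$, so $\nu_\Delta(\nu_\Gamma^{-1}(z))=z$. At most one path uses the edge, and hence $c(n)\leq1$. ∎

For example, $U$ may contain every identifier that a user can write, provided infinitely many other names are kept in reserve.

### 4.2 Commutative Syntax

The scheme above uses the order in which a traversal meets the free variables. Sorting $\Gamma$ before applying it gives an order-blind variant, the *sorted scheme*. This variant still protects $U$. It has $c(n)\leq n$, because a name outside $\Gamma\cup\Delta\cup\{r_1,\dots,r_n\}$ is isolated in both graphs.

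We show that this higher cost is unavoidable as soon as the free variables have a cyclic symmetry. The proof first separates finitely many exceptional names from names that can be disturbed only in the presence of a particular variable.

**Lemma 4.5.** *Let $k,q\geq1$, and let $M$ assign a nonempty set of at most $q$ names to each $k$-element set of names. There are an infinite set $J$, a finite set $K$ disjoint from $J$, and a function $p:\mathbb A\setminus K\to\mathbb A$ such that*

$$X\subseteq J\ \text{ and }\ m\in M(X)\setminus K\quad\Longrightarrow\quad p(m)\in X.$$

The proof is in the appendix. We call $p(m)$ the *anchor* of $m$.

Write $\rho(x_1,\dots,x_n)=(x_2,\dots,x_n,x_1)$. A transport is *cyclic* if $\theta_{\rho\bar x,\rho\bar y}=\theta_{\bar x,\bar y}$ for all tuples. We do not assume that $\theta_{\bar x,\rho\bar x}$ is the identity.

**Lemma 4.6.** *In a cyclic transport of rank $n$, some single step disturbs at least $n$ names.*

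*Proof.* Suppose that every step disturbs fewer than $n$ names. For a set $X$ of $n+1$ names, let $M(X)$ consist of $X$ and all names disturbed by steps between tuples in $X$. These sets have bounded size, so Lemma 4.5 supplies $J$, $K$ and $p$. All tuples below lie in $J$.

*Tracking names.* Let $m\notin K$. If a step avoids $p(m)$, then neither of its tuples contains $m$, and it does not disturb $m$. Consequently $\theta_{\bar x,\bar x'}(m)=m$ whenever $\bar x$ and $\bar x'$ both avoid $p(m)$. We may therefore define

$$\mathrm{tr}_{\bar y}:\mathbb A\setminus K\to\mathbb A\setminus\bar y,\qquad\mathrm{tr}_{\bar y}(m)=\theta_{\bar x,\bar y}(m)\quad\text{for any }\bar x\text{ avoiding }p(m).$$

These maps have four properties.

- (a) $\mathrm{tr}_{\bar y}$ is injective, since one tuple can avoid the anchors of any two names.
- (b) $\theta_{\bar y,\bar w}\circ\mathrm{tr}_{\bar y}=\mathrm{tr}_{\bar w}$ by the transport law, and $\mathrm{tr}_{\rho\bar y}=\mathrm{tr}_{\bar y}$ by cyclicity.
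- (c) $\mathrm{tr}_{\bar y}(m)=m$ if $p(m)\notin\bar y$.
- (d) $\mathrm{tr}_{\bar y}(m)=m$ for all but finitely many $m$.

For (d), fix two disjoint tuples $\bar x,\bar x'$. Every anchor is avoided by one of them. Both $\theta_{\bar x,\bar y}$ and $\theta_{\bar x',\bar y}$ are composites of finitely many steps, so each fixes all but finitely many names.

*Counting.* Fix $\bar y$. By (d), there is a finite set $B\supseteq K\cup\bar y$ that contains all names moved by $\mathrm{tr}_{\bar y}$ and their images. Then $\mathrm{tr}_{\bar y}$ maps $B\setminus K$ injectively into $B\setminus\bar y$. The domain has $|B|-|K|$ elements, while only $|B|-|K|-n$ elements of the codomain lie outside $K$.

Hence at least $n$ names $\kappa\in K$ have the form $\mathrm{tr}_{\bar y}(m)$. For each of them, $m$ is unique by (a). Also $p(m)\in\bar y$ by (c), since $m\notin K$.

*Finding the step.* Colour each increasing tuple $\bar y$ by the partial function that sends each such $\kappa$ to the position of $p(m)$ in $\bar y$. There are finitely many colours. By Ramsey's theorem, there are $j_0<\dots<j_n$ in $J$ such that

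$$\bar x=(j_0,\dots,j_{n-1})\quad\text{and}\quad\bar w=(j_1,\dots,j_n)$$

have the same colour. Let $\bar y=(j_n,j_1,\dots,j_{n-1})$. Then $(\bar x,\bar y)$ is a step and $\rho\bar y=\bar w$.

Take $\kappa$ in the domain of the common colour, and write $\kappa=\mathrm{tr}_{\bar x}(m)=\mathrm{tr}_{\bar w}(m')$. For some $i$ we have $p(m)=j_{i-1}$ and $p(m')=j_i$, so $m\neq m'$. By (a) and (b),

$$\theta_{\bar x,\bar y}(\kappa)=\mathrm{tr}_{\bar y}(m)=\mathrm{tr}_{\bar w}(m)\neq\mathrm{tr}_{\bar w}(m')=\kappa.$$

As $\kappa\notin J$, the step disturbs $\kappa$. There are at least $n$ such names, a contradiction. ∎

Suppose now that the signature also has a binary operator $\mid$. Take raw terms modulo its associativity and commutativity, but not modulo α-equivalence. Definitions 2.1 and 4.1 apply to this quotient, with $\mathrm{fv}$ read as a set.

**Theorem 4.7.** *Every lawful substitution on this quotient has $c(n)\geq n$ for all $n$. Some structural lawful substitution on it has $c(n)=n$ for all $n$.*

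*Proof.* Define a transport by (4.1), using $b(z;\bar x)=\lambda z.\,z\,(x_1\mid\dots\mid x_n)$. We have $b(z;\rho\bar x)=b(z;\bar x)$, and the assignments $\bar x\mapsto\bar y$ and $\rho\bar x\mapsto\rho\bar y$ coincide. So the transport is cyclic, and Lemma 4.6 applies.

For the upper bound, use the sorted scheme. Its choice (3.1) depends only on the old binder and on sets of free variables, which associativity and commutativity preserve. Its substitution therefore descends to the quotient, together with its laws and the bound $c(n)\leq n$. ∎

## 5 Reduction without α-Conversion

In this section application is the only operator. A substitution induces a reduction on raw terms,

$$C[(\lambda x.t)\,u]\to C[t[x\mapsto u]],$$

in which the context $C$ is left literally unchanged. A *λI-term* is a term in which every abstraction binds at least one occurrence. Reduction preserves λI-terms and their sets of free variables.

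**Theorem 5.1.**

1. *The substitution of an order-blind scheme induces a confluent reduction on raw λI-terms.*
2. *If a structural lawful substitution induces a confluent reduction on raw λI-terms, then $c(n)\geq n$ for all $n$. The sorted scheme attains this bound.*

*Proof.* (1) Let $\Rightarrow$ be β-reduction on $H\mathbb A$, the compatible closure of

$$(\lambda^hx.s)\,u\Rightarrow\mathrm{bind}\,(x\mapsto u)\,s.$$

This is the λ-calculus modulo α with one abstraction symbol for each hint. Its rules are left-linear and do not overlap. Every combinatory reduction system with these properties is confluent [11].

We claim that, for a λI-term $t$, the bijection $e$ maps the one-step reducts of $t$ onto those of $e(t)$. We use induction on $t$. Contraction at the root is covered by (3.2). Reduction inside an application is covered by the induction hypothesis.

For an abstraction, the reducts of $e(\lambda x.t)=\lambda^hx.e(t)$ are the terms $\lambda^hx.s$ with $e(t)\Rightarrow s$. By the induction hypothesis, these are the terms $\lambda^hx.e(t')$ with $t\to t'$. The terms $\lambda x.t$ and $\lambda x.t'$ have the same set of free variables. The scheme is order-blind, so they have the same hint, and $\lambda^hx.e(t')=e(\lambda x.t')$. This proves the claim. Confluence follows because $e$ is injective.

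(2) We construct a term that rotates its own free variables. Fix a closed λI-term

$$R=\lambda q.\lambda v_1\dots\lambda v_n.\ q\,q\,v_2\cdots v_n\,v_1.$$

Contracting the head redex $n+1$ times gives

$$R\,R\,x_1\cdots x_n\to^*R\,R\,x_2\cdots x_n\,x_1. \tag{5.1}$$

This holds for raw terms. Indeed, a structural substitution inserts the two copies of $R$ verbatim in the first step. Later steps leave these copies unchanged because they are closed, and the final term has no other binders.

Put $b(z;\bar x)=\lambda z.\,z\,(R\,R\,x_1\cdots x_n)$ for $z\notin\bar x$. Since the substitution is structural and fixes $R$, equation (4.1) again defines a transport. Its steps disturb at most $c(n)$ names.

Let $(\bar x,\bar y)$ be a step that replaces $x_i$ by $y$, and consider the λI-term $(\lambda x_i.\,b(z;\bar x))\,y$. We may contract its outer redex either at once or after applying (5.1). The results are

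$$b(\theta_{\bar x,\bar y}(z);\bar y)\qquad\text{and}\qquad b(\theta_{\rho\bar x,\rho\bar y}(z);\rho\bar y).$$

Reduction never changes the binder at the root of an abstraction. Confluence therefore forces $\theta_{\bar x,\bar y}=\theta_{\rho\bar x,\rho\bar y}$ for every step, and hence, by composition, for all pairs of tuples. Lemma 4.6 gives $c(n)\geq n$.

The sorted scheme is order-blind and has $c(n)\leq n$, so it attains the bound. ∎

Once a step may erase a free variable, no choice of names suffices. The next theorem assumes no laws. It allows the choice to be nondeterministic and to depend on the context.

**Theorem 5.2.** *Let $\to$ be a relation on all raw λ-terms. Suppose that each step replaces one β-redex by an α-variant of its contractum and changes nothing else, and that every redex occurrence admits such a step. Then some term has two distinct normal forms.*

*Proof.* Fix distinct names $x,y,u,w$ and let $Q=\lambda x.\lambda y.x$. There is a step $Q\,w\to\lambda z.w$ for some $z\neq w$. Using this $z$, consider

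$$Q\,((\lambda u.w)\,z).$$

Contracting the inner redex gives $Q\,w$, which reduces to $\lambda z.w$. Contracting the outer redex gives $\lambda z'.\,(\lambda u'.w)\,z$ with $z'\notin\{w,z\}$ and $u'\neq w$. This reduces to the different normal form $\lambda z'.w$. ∎

The counterexample is simply typable. If contraction depends only on the redex, prefixing $\lambda w.\lambda z$ makes it closed.

## 6 Related Work

DTMs and the Tealeaves library are due to Dunn, Tannen and Zdancewic [6, 7]. Lemma 3.2 is a routine variant of their term monad. Both binder renaming and commutative syntax appear as future work in [6], and Dunn's thesis [5] takes up fully named syntax. To our knowledge, the question of whether named substitution can satisfy all the monad laws literally has not been posed before.

Curry and Feys [4] rename a binder only to avoid capture. Theorem 4.4 shows that no substitution with this property is lawful, however it chooses fresh names. The recursion (2.5) and the literal composition law are Stoughton's [17]. Copello, Szasz and Tasistro [3] mechanized metatheory using his operation, and Urciuoli [18] extended this work to pure type systems. He reports that the two sides of Lemma 2.2(2) are only α-equivalent. The resulting circular dependency among lemmas leads him to add a premise to the application rule. Theorem 3.5 supplies the missing equality while keeping the same syntax and recursion.

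Storing hints at nameless binders and printing them with primes is established practice; see Pierce [13]. Our construction makes the printing map bijective. Other approaches change the syntax. McKinna and Pollack [12] use two sorts of names, and Sato and Pollack [15] additionally select canonical bound names. Stehr [16], following Berkling, attaches indices to names. Hendriks and van Oostrom [10] prove confluence for a calculus with an end-of-scope operator.

The need for α-conversion in confluence proofs for the usual named substitutions is well known; see Vestergaard and Brotherston [19]. Theorem 5.2 applies to every choice of names, while Theorem 5.1 shows that the obstruction disappears for λI.

The path-following bijection in Theorem 4.4 is a standard device associated with the involution principle of Garsia and Milne [9]. Lemma 4.5 is in the spirit of the canonical Ramsey theorem of Erdős and Rado [8]. The shift along a homogeneous set at the end of Lemma 4.6 follows the lower bound of Berger, Kuszmaul, Polak, Tidor and Wein [1, Theorem 3] for memoryless worker-task assignment. Their problem starts with a finite set of workers assigned to the current tasks. A transport instead acts on infinitely many names, and a rotation may permute them. The tracking and counting arguments extract a finite assignment from it.

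## 7 Conclusion and Future Work

Fully named syntax supports a capture-avoiding substitution that satisfies the monad laws literally. Its needless renaming can be confined to any infinite reserve of names. The optimal cost is $1$ for ordered syntax. It becomes $n$ with an associative and commutative operator, or when a structural substitution must make raw λI-reduction confluent.

These bounds cover abstractions whose free variables have no symmetry and those whose symmetries include a full cycle. We do not know the optimal cost for other symmetry groups. We have also not determined the optimal amount of renaming for assignments that identify variables or insert compound terms. On the practical side, it would be useful to add a naming scheme to an existing mechanization and measure how much reasoning about α-equivalence it removes.

## References

1. A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022. arXiv:2008.10709.
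2. A. Charguéraud. The locally nameless representation. *J. Automated Reasoning* 49, 2012.
3. E. Copello, N. Szasz and Á. Tasistro. Formal metatheory of the lambda calculus using Stoughton's substitution. *Theoretical Computer Science* 685, 2017.
4. H. B. Curry and R. Feys. *Combinatory Logic*, Volume I. North-Holland, 1958.
5. L. Dunn. *Categorical Foundations of First-Order Abstract Syntax*. PhD thesis, University of Pennsylvania, 2025.
6. L. Dunn, V. Tannen and S. Zdancewic. Syntax monads for the working formal metatheorist. *ACT 2023*, EPTCS 397. arXiv:2312.08897.
7. L. Dunn, V. Tannen and S. Zdancewic. Tealeaves: structured monads for generic first-order abstract syntax infrastructure. *ITP 2023*, LIPIcs 268.
8. P. Erdős and R. Rado. A combinatorial theorem. *J. London Math. Soc.* 25, 1950.
9. A. M. Garsia and S. C. Milne. A Rogers–Ramanujan bijection. *J. Combinatorial Theory A* 31, 1981.
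10. D. Hendriks and V. van Oostrom. Adbmal. *CADE-19*, 2003.
11. J. W. Klop, V. van Oostrom and F. van Raamsdonk. Combinatory reduction systems: introduction and survey. *Theoretical Computer Science* 121, 1993.
12. J. McKinna and R. Pollack. Some lambda calculus and type theory formalized. *J. Automated Reasoning* 23, 1999.
13. B. C. Pierce. *Types and Programming Languages*. MIT Press, 2002.
14. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.
15. M. Sato and R. Pollack. External and internal syntax of the λ-calculus. *J. Symbolic Computation* 45, 2010.
16. M.-O. Stehr. CINNI: a generic calculus of explicit substitutions and its application to λ-, ς- and π-calculi. *ENTCS* 36, 2000.
17. A. Stoughton. Substitution revisited. *Theoretical Computer Science* 59, 1988.
18. S. Urciuoli. On the formal metatheory of the pure type systems using one-sorted variable names and multiple substitutions. 2025. arXiv:2510.12300.
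19. R. Vestergaard and J. Brotherston. A formalised first-order confluence proof for the λ-calculus using one-sorted variable names. *Information and Computation* 183, 2003.

## A Appendix

We use Ramsey's theorem [14] in the following form. For every finite colouring of the $r$-element subsets of an infinite set, there is an infinite subset whose $r$-element subsets all have the same colour.

*Proof of Lemma 4.5.* Write $M(X)=\{m_1(X),\dots,m_q(X)\}$, allowing repetitions. Identify each finite set with its increasing enumeration.

Colour a $2k$-element set by recording which equations $m_i(X)=m_j(Y)$ hold among its $k$-element subsets, describing $X$ and $Y$ by their positions. Let $G=\{g_0<g_1<\cdots\}$ be infinite and homogeneous. For $X,Y\subseteq G$, we can pad $X\cup Y$ to size $2k$ with larger elements of $G$. Hence the truth of $m_i(X)=m_j(Y)$ depends only on $i$, $j$ and the relative order of the entries of $X$ and $Y$.

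Call a position $\ell$ *idle* for $m_i$ if $m_i(X)=m_i(X')$ whenever $X,X'\subseteq G$ differ exactly at position $\ell$. By homogeneity, it suffices that this holds for one such pair.

If every position is idle, then $m_i$ is constant on the $k$-element subsets of $G$. Indeed, any two subsets can be moved to a common subset lying above both, one entry at a time, starting with the largest. Let $K$ be the finite set of values of those $m_i$ that are constant in this sense. Put

$$J=\{g_0,g_2,g_4,\dots\}\setminus K.$$

Let $m\notin K$. If $m$ lies in no $M(X)$ with $X\subseteq J$, choose $p(m)$ arbitrarily. Otherwise fix $i$ and $X\subseteq J$ with $m=m_i(X)$. The function $m_i$ is not constant, so it has a position $\ell$ that is not idle. Let $p(m)=g_{2s}$ be the entry of $X$ at that position.

Suppose that $m=m_j(Y)$ for some $Y\subseteq J$ that omits $p(m)$. Obtain $X'$ from $X$ by replacing $g_{2s}$ with $g_{2s+1}$. The pairs $(X,Y)$ and $(X',Y)$ have the same relative order, so

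$$m_i(X')=m_j(Y)=m_i(X).$$

This makes $\ell$ idle, a contradiction. Hence $p(m)\in Y$ whenever $Y\subseteq J$ and $m\in M(Y)$. ∎
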